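# When Does Adaptive Communication Help? Sharp Round Bounds for Anytime-Valid Federated Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

How many communication rounds does a server need in order to display, at every step, a confidence region nearly as small as pooled data would allow? We determine the leading constant in two asymptotic regimes, for $K$ Gaussian clients with unrestricted means, fixed dimension and convex regions. Protocols may send messages of any length, and any client may call a round, so silence is informative. Let $H$ be the logarithmic length of a sufficiently long and late monitoring window, let $\alpha\to0$ be the error level, and let $\ell=\sqrt{2\log(H/\alpha)}$ be the centralized radius in standard errors.

For radius $(1+\delta)\ell$ and $K\log K/\log(H/\alpha)\to\kappa>0$, there is a phase transition at $\kappa=1-(1+\delta)^{-2}$. Above it, no protocol improves to first order on a geometric schedule with $H/\{2\log(1+\delta)\}$ rounds. Below it, client-triggered rounds are strictly cheaper, and we find the optimal constant. For fixed $K$ and radius $\ell+c$, the optimum is asymptotic to $H/m_K(c)$, where $m_K(c)$ is the mean exit time of an explicit diffusion. Server-scheduled protocols need $\ell H/(2c)$ rounds at that radius. Given a pilot estimate, the upper bounds extend to smooth federated M-estimation with nonsingular client covariances, including an unbounded horizon with $O(\log n)$ rounds in $n$ steps.

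## 1 Introduction

Federated learning saves communication by letting clients compute between synchronizations (McMahan et al., 2017). Inference for the resulting models at a fixed horizon is available through central limit theorems for Local SGD (Li et al., 2022), Gaussian approximations for federated linear recursions (Levin et al., 2026), and one-step corrections (Jordan et al., 2019).

An analyst who watches the model during training needs coverage at all times simultaneously. Confidence sequences provide this (Darling & Robbins, 1967; Howard et al., 2021). Asymptotic versions exist for means and for averaged stochastic approximation (Waudby-Smith et al., 2024; Xie et al., 2024), and on bounded windows (Mathis & Waudby-Smith, 2026). Duchi & Haque (2024) give lower bounds on their width without communication constraints.

Our starting point is Anonymous (2027), who construct confidence sequences for Local SGD with a fixed inflation $1+\delta$ and deterministic communication. Their schedules use more than $\sqrt n$ rounds in $n$ local steps, and they leave data-dependent communication open. This raises two questions. What is the least communication that a given inflation requires? Can it be reduced by letting the data decide when to communicate?

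Work in other areas suggests that it can. In distributed monitoring, sites stay silent while a local statistic remains in a safe zone (Sharfman et al., 2007; Cormode et al., 2011). Lower bounds there concern worst-case streams and are stated up to constant or logarithmic factors (Woodruff & Zhang, 2012). Level-triggered sampling beats periodic sampling for a single diffusion (Åström & Bernhardsson, 2002), and it supports efficient decentralized estimation (Fellouris, 2012). On the other hand, Meister et al. (2022) show that a particular level-triggered consensus rule loses to periodic communication under quadratic cost when there are many agents. These works do not optimize over all protocols under a time-uniform coverage constraint.

A sharp lower bound faces two difficulties. First, a client's rule for staying silent can depend on time and on its whole history, and it can tolerate rare large errors. Second, the coverage risks taken at different times are dependent, because they concern the same unknown parameter. Lemma 1 handles the second difficulty by charging each risky period of silence to an event that becomes observable soon afterwards.

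The first difficulty has different resolutions for many and for few clients. With many clients, a likely silence cannot exclude a common shift of fewer than $\sqrt{2\log K}$ standard errors per client (Lemma 2). This gives the phase transition of Theorem 1 and Corollary 1. With a fixed number of clients, coverage forces the clients' silent zones to satisfy a Minkowski-sum constraint. The Brunn–Minkowski, rearrangement and Prékopa inequalities then show that equal balls are optimal (Lemma 4), which gives Theorem 2. The product structure of silence is the rectangle property of communication complexity (Kushilevitz & Nisan, 1997). Rearrangement arguments were used for a single sensor by Lipsa & Martins (2011).

Section 2 states the model and the results, including the extension to M-estimation in Theorem 3. Section 3 lists limitations. All proofs are in the appendix.

## 2 Methodology

### 2.1 Problem setup

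Client $k\in[K]$ receives a sample $\xi_n^k$ at each local step $n$. Samples are independent, and identically distributed within each client. The target $x^\star\in\mathbb R^d$ minimizes $f=\sum_kp_kf_k$, where $f_k(x)=\mathbb Ef_k(x;\xi^k)$ and the positive weights sum to one. Put
$$G=\nabla^2f(x^\star),\qquad S_k=\operatorname{Cov}\nabla f_k(x^\star;\xi^k),\qquad \Sigma=G^{-1}\Big(\sum_kp_k^2S_k\Big)G^{-1}.$$
In the *Gaussian model*, $p_k=1/K$, $f_k(x;\xi)=\|x-\xi\|^2/2$, and $\xi_n^k\sim N(x_k^\star,I_d)$ with arbitrary unknown means. Then $x^\star=K^{-1}\sum_kx_k^\star$ and $\Sigma=I_d/K$.

**Definition 1 (Protocol).** All parties may use randomness independent of the data, and they know the times and transcripts of earlier rounds. At step $n$, a client may call a round after seeing its own samples up to step $n$. The server may also call one. If anyone calls, a round takes place, in which any amount of information may be exchanged. Whether or not there is a round, the server then outputs a compact convex set $\mathcal C_n$. The protocol is *scheduled* if only the server calls rounds.

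Scheduled protocols include deterministic schedules and schedules chosen from earlier transcripts. We say that $\mathcal C_n$ has *radius at most* $\varphi$ if its volume is at most that of $\{x:\sqrt n\|\Sigma^{-1/2}x\|\le\varphi\}$.

**Definition 2 (Round complexity).** Fix a window $[n_0,N]$, and let $R$ be the number of rounds in it. Consider protocols in the Gaussian model whose regions have radius at most $\varphi$ throughout the window, and which satisfy
$$\mathbb P(x^\star\in\mathcal C_n\text{ for all }n_0\le n\le N)\ge1-\alpha$$
for all client means. Let $R^\star$ be the infimum, over these protocols, of the worst-case value of $\mathbb ER$. Let $R^\star_{\rm sch}$ be the same infimum over scheduled protocols.

Write
$$H=\log(N/n_0),\qquad \ell=\sqrt{2\log(H/\alpha)},\qquad c=\varphi-\ell .$$
Thus $\ell^2=2\log(1/\alpha)+2\log\log(N/n_0)$ is the familiar centralized boundary, and $c$ is the excess width paid for communicating rarely.

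### 2.2 Sharp round complexity

**Assumption 1 (Asymptotic regime).** The dimension is fixed. The other parameters vary along a sequence with $\ell\to\infty$ and
$$\alpha\to0,\qquad H/\log\ell\to\infty,\qquad n_0\ge\ell^4,\qquad c=O(\ell),\qquad c\ell/\log\ell\to\infty .$$

The last two conditions allow both a fixed inflation, $c=\delta\ell$, and a fixed additive excess.

**Theorem 1 (Schedules and many clients).** *Under Assumption 1:*

*(a) For arbitrary $K$, $\;R^\star_{\rm sch}\sim H/\{2\log(\varphi/\ell)\}$.*

*(b) If $K\to\infty$, then $R^\star\sim H/\log(1+\eta)$, where $b_K=\sqrt{2K\log K}$ and*
$$\eta=\begin{cases}\varphi^2/\ell^2-1,& b_K^2\ge\ell^2(1-\ell^2/\varphi^2),\\[2pt] \big(\varphi-\sqrt{\ell^2-b_K^2}\,\big)^2/b_K^2,&\text{otherwise.}\end{cases}\tag{1}$$

**Corollary 1 (Phase transition).** *Suppose Assumption 1 holds, $\varphi=(1+\delta)\ell$ for a fixed $\delta>0$, and $K\log K/\log(H/\alpha)\to\kappa\in(0,\infty]$. Put $\kappa_\delta=1-(1+\delta)^{-2}$. Then*
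$$\frac H{R^\star}\longrightarrow\begin{cases}2\log(1+\delta),&\kappa\ge\kappa_\delta,\\[2pt] \log\big\{1+(1+\delta-\sqrt{1-\kappa})^2/\kappa\big\},&\kappa<\kappa_\delta.\end{cases}$$
*In particular, $R^\star\sim R^\star_{\rm sch}$ if and only if $\kappa\ge\kappa_\delta$.*

For a fixed number of clients, the constant is an exit time. Let $V_1,\dots,V_K$ be independent standard Brownian motions in $\mathbb R^d$, and define
$$Y_k(s)=e^{s/2}V_k(1-e^{-s}),\qquad T_K(c)=\inf\Big\{s:\max_k\|Y_k(s)\|\ge\frac c{\sqrt K}\Big\},\qquad m_K(c)=\mathbb ET_K(c).$$
Each $Y_k$ is a diffusion with drift $Y_k/2$ and identity diffusion matrix. It describes how a client's running mean, in current standard errors, moves away from its last reported value in logarithmic time.

**Theorem 2 (A fixed number of clients).** *Under Assumption 1, with $K\ge1$ and $c>0$ fixed,*
$$R^\star\sim H/m_K(c).$$

In this regime $R^\star_{\rm sch}\sim\ell H/(2c)$, so client triggers save a factor of order $\ell$.

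**Remark 1.** If $\alpha<1/2$ is fixed instead of tending to zero, the proofs give the same upper bounds, and the same lower bounds multiplied by $1-2\alpha$. The lower bounds use only coverage and cost averaged over independent standard normal client means.

### 2.3 Anytime-valid inference for M-estimation

**Assumption 2 (Local regularity).** We have $\nabla f(x^\star)=0$, $G\succ0$, and $S_k\succ0$ for every $k$. Near $x^\star$, the Hessian of $f$ is Lipschitz. The stochastic gradients there are unbiased, have bounded fourth moments, and are Lipschitz in quadratic mean.

**Assumption 3 (Pilot).** An estimator $a_n$ computed from the first $n$ steps satisfies $\mathbb P(\|a_n-x^\star\|\le n^{-0.45})\to1$.

The averaged Local SGD iterate qualifies under the conditions of Anonymous (2027, Theorem 1). The pilot is computed once, before monitoring starts, and its rounds are not counted.

The protocol has a threshold $r$ and a staleness limit $\eta_1$. On a window with $N\le n_0^{5/4}$ it runs as follows.

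1. Put $n_{\rm p}=\lceil n_0^{4/5}\rceil$ and fix the anchor $a=a_{n_{\rm p}}$. Client $k$ maintains the average $\bar g_k(n)$ of $\nabla f_k(a;\xi_t^k)$ over $n_{\rm p}<t\le n$.
2. The steps in $(n_{\rm p},n_0]$ give the sample covariance $\widehat S_k$ of these gradients. They also give an estimate $\widehat G$, by averaging coordinatewise gradient differences at $a$ with increment $1/n_0$. Put $\widehat\Sigma=\widehat G^{-1}(\sum_kp_k^2\widehat S_k)\widehat G^{-\top}$. Any singular estimate is replaced by $I_d$.
3. A round takes place at $n_0$. Later rounds can occur only on the grid generated from $n_0$ by $n\mapsto\lceil e^{h}n\rceil$, where $h=\ell^{-4}$.
4. Let $\tau$ be the last round. At a grid point $n$, the server calls a round if $n/\tau-1>\eta_1$, and client $k$ calls one if
$$\sqrt n\,\big\|\widehat S_k^{-1/2}\{\bar g_k(n)-\bar g_k(\tau)\}\big\|>r.$$
5. At a round $\tau$, the server computes the one-step estimate $y_\tau=a-\widehat G^{-1}\sum_kp_k\bar g_k(\tau)$. Until the next round it reports $\{x:\sqrt n\|\widehat\Sigma^{-1/2}(x-y_\tau)\|\le\varphi\}$.

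The protocol uses only gradients. After the first round, each message is one vector in $\mathbb R^d$.

For an unbounded horizon, use consecutive windows $[N_j,N_{j+1})$ with $N_0=n_0$ and $N_{j+1}=\lfloor N_j^{5/4}\rfloor$. The estimate $y_{N_j}$ is the anchor for window $j+1$. Let $R(n)$ count the monitoring rounds up to step $n$, and put $\ell_n=\sqrt{2\log\log n}$.

**Theorem 3 (M-estimation).** *Let Assumptions 2 and 3 hold, and fix $\epsilon'>0$. The protocol can be tuned, without knowledge of the client distributions, so that the following hold.*

*(a) Fix $(K,\alpha,H,\varphi)$ far enough along a sequence covered by Theorem 1 or 2, and let $H/m$ be the round complexity given there. How far is needed does not depend on the client distributions. As $n_0\to\infty$ with $N=\lfloor e^Hn_0\rfloor$, the lower limit of the coverage is at least $1-\alpha$, and $\limsup\mathbb ER\le(1+\epsilon')H/m$.*

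*(b) Fix $K$ and $c>0$, and report regions with $\varphi=\ell_n+c$ at step $n$. With probability tending to one as $n_0\to\infty$, they contain $x^\star$ for all $n\ge n_0$, and*
$$\limsup_{n\to\infty}\frac{R(n)}{\log n}\le\frac{1+\epsilon'}{m_K(c)}.$$
*For fixed $\delta>0$, the same holds for a scheduled protocol with $\varphi=(1+\delta)\ell_n$ and with $2\log(1+\delta)$ in place of $m_K(c)$.*

The constants in (b) cannot be improved as the error level tends to zero.

**Corollary 2 (Unbounded horizon).** *In the Gaussian model, fix $K$, $c>0$ and $\alpha<1/2$. Suppose a protocol has radius at most $\ell_n+c$ for all large $n$, and $\mathbb P(x^\star\in\mathcal C_n\text{ for all large }n)\ge1-\alpha$ for all client means. Averaging over independent standard normal means,*
$$\liminf_{n\to\infty}\frac{\mathbb ER(n)}{\log n}\ge\frac{1-2\alpha}{m_K(c)}.$$
*For scheduled protocols of radius $(1+\delta)\ell_n$, the bound is $(1-2\alpha)/\{2\log(1+\delta)\}$.*

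### 2.4 Examples

**Example 1 (Ten percent inflation).** For $\delta=0.1$, we have $\kappa_\delta\approx0.174$. Above this threshold, the limiting optimum is about $3.6$ rounds per doubling of the sample size, and a deterministic schedule attains it.

**Example 2 (One client).** Solving the radial equation for the mean exit time gives
$$m_1(c)=2\int_0^cy^{1-d}e^{-y^2/2}\int_0^yz^{d-1}e^{z^2/2}\,dz\,dy .$$

## 3 Conclusion

The value of adaptive communication depends on the number of clients. With a fixed inflation, in the regime of Corollary 1, it has no first-order value once $K\log K$ exceeds $\kappa_\delta\log(H/\alpha)$. With a fixed number of clients and a fixed additive excess, it saves an unbounded factor. In both cases a studentized threshold rule with a staleness limit is optimal to first order.

The lower bounds concern the Gaussian model with unrestricted client means. They are therefore worst-case bounds for M-estimation, and they do not apply to protocols that may assume identical clients. We count synchronous rounds, not individual uploads or bits. We do not treat nonconvex regions, growing dimension, or the exact value of $R^\star$ for bounded $K$ when $c$ tends to zero or infinity. The results are asymptotic, and we give no finite-sample error terms.

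## A Theoretical details

Inequalities that use Assumption 1 are meant to hold far enough along the sequence. We write $\mathbb B(x,t)$ for a closed ball, and $\operatorname{rad}(A)$ for the radius of a ball with the same volume as $A$. For a standard normal $Z$ and $x\ge1$, we use
$$\mathbb P(Z\ge x)\ge(Cx)^{-1}e^{-x^2/2},\qquad \mathbb P(\chi_j^2>x^2)\le C_jx^je^{-x^2/2}.$$

### A.1 Consequences of Assumption 1

Fix $C_0$ with $\varphi\le C_0\ell$. For Theorem 1(a), put $\bar b=\infty$ and $\eta=\varphi^2/\ell^2-1$. For Theorem 1(b), put $\bar b=b_K$ and take $\eta$ from (1). Define
$$g(x)=\max\{a+xb:\ a,b\ge0,\ a^2+b^2\le\ell^2,\ b\le\bar b\},\qquad x\ge0.$$
This function is convex and increasing, with $g(0)=\ell$. Without the constraint $b\le\bar b$, the maximum is $\ell\sqrt{1+x^2}$, attained at $b=\ell x/\sqrt{1+x^2}$. Checking whether the constraint is active shows that $g(\sqrt\eta)=\varphi$, with maximizer
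$$b_*=\min\{\bar b,\ \ell\sqrt{1-\ell^2/\varphi^2}\},\qquad a_*=\sqrt{\ell^2-b_*^2}.$$
Since $\ell^2(1-\ell^2/\varphi^2)\ge c\ell/C_0$, we obtain
$$b_*\to\infty,\qquad a_*\ge\ell/C_0,\qquad \sqrt\eta\,b_*=\varphi-a_*\ge c.\tag{2}$$
For Theorem 1, write $m=\log(1+\eta)$. Then $m\ge2\log(\varphi/\ell)\ge\ell^{-2}$. Also $\sqrt\eta\le\varphi/b_*$, so $m=O(\log\ell)$.

The function $m_K$ is finite, because $\mathbb P(T_K(c)>s)\le\mathbb P(\|V_1(1-e^{-s})\|\le ce^{-s/2})=O(e^{-ds/2})$. Continuity of paths makes $T_K$ left-continuous in $c$. It is almost surely right-continuous at each fixed $c$, since a nondegenerate diffusion crosses a sphere immediately after hitting it. Dominated convergence shows that $m_K$ is continuous.

### A.2 Decompositions

For the lower bounds, draw the client means independently from $N(0,I_d)$. Let $\mathcal F_n$ contain all samples up to step $n$ and all protocol randomness. Let $M_k(n)$ be the posterior mean of $x_k^\star$.

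The posterior covariance after $n$ samples is $I_d/(n+1)$. We relabel step $n$ as $n+1$, so that it becomes $I_d/n$. This changes $H$ by $O(\ell^{-4})$ and the radius by $O(\ell^{-3})$. Multiply the regions by $\sqrt K$, and put $\theta=\sqrt Kx^\star$ and $M=K^{-1/2}\sum_kM_k$. Then
$$\operatorname{rad}(\mathcal C_n)<\varphi'/\sqrt n,\qquad\varphi':=\varphi+1/\ell.$$
For $n'>n$, the increments $M_k(n')-M_k(n)$ have law $N(0,(1/n-1/n')I_d)$. They are independent across clients and independent of $\mathcal F_n$. Given $\mathcal F_n$, the target $\theta$ has law $N(M(n),I_d/n)$.

**Silent continuation.** Let $\tau$ be a bounded stopping time, let $\sigma$ be the first round after $\tau$, and write $\mathbb P_\tau=\mathbb P(\cdot\mid\mathcal F_\tau)$. Under $\mathbb P_\tau$ the clients' future streams are independent. For an $\mathcal F_\tau$-measurable time $t>\tau$,
$$\{\sigma>t\}=\bigcap_kE_k,\tag{3}$$
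where $E_k$ is the event that client $k$ would not call a round in $(\tau,t]$ if nobody else did. It depends only on $\mathcal F_\tau$ and that client's future samples. The server's decision is $\mathcal F_\tau$-measurable, and we absorb it into $E_1$. On $\{\sigma>t\}$, the output $\mathcal C_t$ equals an $\mathcal F_\tau$-measurable set $\mathcal C_t^\tau$.

**Cycles.** Given $L>0$, put $\tau_0=n_0$. Let $\tau_{j+1}$ be the smaller of $\lceil e^L\tau_j\rceil$ and the first round after $\tau_j$. Cycle $j$ has *length* $\log(\tau_{j+1}/\tau_j)$. We keep the cycles with $\lceil e^L\tau_j\rceil\le N$, and let $J$ be their number. Their total length lies in $[H-L,H]$. A cycle that does not end in a round has length at least $L$, so
$$R\ge J-H/L.\tag{4}$$
For a cycle starting at $\tau$, define the look-ahead time $\tau^+=\lceil\ell^4\rceil\lceil e^L\tau\rceil$.

**Separation.** If a compact convex set $\mathcal C$ does not contain $\mathbb B(x,t)$, then $\sup_{y\in\mathcal C}\langle v,y-x\rangle<t$ for some unit vector $v$. The set of such $v$ is open, so $v$ can be chosen measurably from a countable dense set.

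### A.3 Technical lemmas

We use four published results.

- **Brunn–Minkowski** (Gardner, 2002). If nonempty bounded Borel sets satisfy $A_1+\dots+A_j\subset\mathcal C$, then $\sum_i\operatorname{rad}(A_i)\le\operatorname{rad}(\mathcal C)$.
- **Rearrangement** (Brascamp et al., 1974). If $X_1,\dots,X_j$ are scalar linear combinations of independent centered isotropic Gaussian vectors, then $\mathbb P(X_i\in A_i\ \forall i)\le\mathbb P(\|X_i\|\le\operatorname{rad}(A_i)\ \forall i)$.
- **Log-concavity** (Prékopa, 1973). Marginals of a log-concave function are log-concave.
- **Strong approximation** (Einmahl, 1987). Partial sums of i.i.d. centered vectors with identity covariance and finite third moment can be coupled with a standard Brownian motion, with error $o(n^{0.4})$ almost surely.

**Lemma 1 (Accounting for risk).** *Let $L=O(\log\ell)$. Suppose each cycle is labelled safe or risky, measurably at its start $\tau$, so that:*

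*(S) a safe cycle has conditional expected length at most $\mu$;*

*(R) for a risky cycle there is an event $A\in\mathcal F_{\tau^+}$ with $\mathbb P_\tau(A)\ge\ell e^{-\ell^2/2}$. On $A$, the point $M(\tau^+)$ lies in an $\mathcal F_{\tau^+}$-measurable closed half-space that is disjoint from one of the regions reported in the window by time $\tau^+$.*

*Then $\mathbb ER\ge(1-2\alpha-o(1))H/\mu-H/L$.*

*Proof.* Let $\rho_1$ be the start of the first risky cycle. Let $\rho_{i+1}$ be the first start of a risky cycle at or after $\rho_i^+$. These times are infinite when no such cycle exists. Let $I$ be the first index whose event $A$ occurs.

The event $\{I=i\}$ belongs to $\mathcal F_{\rho_i^+}$. On it, the posterior is symmetric about a point of the excluded half-space, so the conditional probability of noncoverage is at least $1/2$. Hence $\mathbb P(I<\infty)\le2\alpha$.

The event $\{\rho_i<\infty,\ I\ge i\}$ belongs to $\mathcal F_{\rho_i}$. By (R) and $e^{-\ell^2/2}=\alpha/H$,
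$$\frac{\ell\alpha}H\sum_i\mathbb P(\rho_i<\infty,\ I\ge i)\le\sum_i\mathbb P(I=i)\le2\alpha .$$
Every risky cycle starts in some interval $[\rho_i,\rho_i^+)$. Those starting in one such interval have total length $O(\log\ell)$. Splitting on whether $I$ is finite, the expected total length of the risky cycles is at most
$$2\alpha H+O(H\log\ell/\ell).$$
By (S), the safe cycles have expected total length at most $\mu\,\mathbb EJ$. Thus $H-L\le\mu\,\mathbb EJ+2\alpha H+o(H)$, and (4) finishes the proof. ∎

**Lemma 2 (Silence cannot exclude a small common shift).** *Fix $\gamma\in(0,1)$ and $D>0$. Let $(E_k,Z_k)$, $k\in[K]$, be independent pairs consisting of an event and a standard normal variable. Put $E=\bigcap_kE_k$ and $Z=K^{-1/2}\sum_kZ_k$, and suppose $\mathbb P(E)\ge e^{-D}$. If $K$ and $b$ exceed a constant depending on $(\gamma,D)$, and $b\le(1-\gamma)b_K$, then*
$$\mathbb P\big(E,\ Z\ge(1-\gamma)b\big)\ge e^{-(1+\gamma)b^2/2}.$$

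*Proof.* Put $\pi_k=\mathbb P(E_k^c)$, so that $\sum_k\pi_k\le D$. The set $\mathcal I=\{k:\pi_k\le K^{-(1-\gamma)}\}$ has relative size $w=|\mathcal I|/K\ge1-DK^{-\gamma}$. Let $z=b/\sqrt K$, and define $\mathbb Q$ by the density $\prod_{k\in\mathcal I}e^{zZ_k-z^2/2}$. The pairs remain independent under $\mathbb Q$.

Take $1<u<1/(1-\gamma)$. For $k\in\mathcal I$, Hölder's inequality and $z^2\le2(1-\gamma)^2\log K$ give
$$\mathbb Q(E_k^c)\le e^{(u-1)z^2/2}\pi_k^{(u-1)/u}\le K^{-\gamma'}$$
for some $\gamma'>0$ depending only on $\gamma$. If $z\ge1$, these probabilities sum to at most $K^{1-\gamma'}=o(b^2)$. If $z<1$, Cauchy–Schwarz gives
$$\mathbb Q(E_k^c)\le\pi_k+\sqrt{(e^{z^2}-1)\pi_k}\le\pi_k+z\sqrt{2\pi_k},$$
and the sum is at most $D+b\sqrt{2D}=o(b^2)$. The clients outside $\mathcal I$ contribute a factor at least $e^{-D}$ to $\mathbb Q(E)$. In both cases, therefore, $\mathbb Q(E)\ge e^{-o(b^2)}$.

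Put $S=K^{-1/2}\sum_{k\in\mathcal I}Z_k$, so that $d\mathbb Q/d\mathbb P=e^{bS-wb^2/2}$. Under $\mathbb Q$, both $Z$ and $S$ are normal with mean $wb$ and variance at most one. The event
$$\{Z\ge(1-\gamma)b,\ S\le(w+\gamma/4)b\}$$
thus fails with $\mathbb Q$-probability at most $2e^{-\gamma^2b^2/32}$. Its intersection with $E$ has $\mathbb Q$-probability at least $e^{-\gamma b^2/4}$. On this intersection, $d\mathbb P/d\mathbb Q\ge e^{-b^2/2-\gamma b^2/4}$. Multiplying the two bounds proves the claim. ∎

**Lemma 3 (Cycles for Theorem 1).** *Fix a sufficiently small $\epsilon>0$, and put $\lambda=(1+\epsilon)^2(1-\epsilon)^{-4}$. In either part of Theorem 1, the hypotheses of Lemma 1 hold with $L=m/\epsilon$ and $\mu=(\lambda+2\epsilon)m$.*

*Proof.* Put $t=\lceil(1+\lambda\eta)\tau\rceil$ and $E=\{\sigma>t\}$. Concavity gives $\log(1+\lambda\eta)\le\lambda m\le L$, so $t\le\lceil e^L\tau\rceil$. Call the cycle risky if $\mathbb P_\tau(E)\ge\epsilon^2$. A safe cycle has expected length at most $\lambda m+\epsilon^2L+O(1/n_0)\le\mu$.

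Suppose the cycle is risky. By its volume, $\mathcal C_t^\tau$ cannot contain $\mathbb B(M(\tau),\varphi'/\sqrt t)$. Hence there is an $\mathcal F_\tau$-measurable unit vector $v$ such that $\mathcal C_t^\tau$ misses the half-space $\{x:\sqrt t\langle v,x-M(\tau)\rangle\ge\varphi'\}$. Let $A$ be the event that $E$ occurs and $M(\tau^+)$ lies in this half-space. Decompose
$$\sqrt t\,\langle v,M(\tau^+)-M(\tau)\rangle=\sqrt{t/\tau-1}\;Z+\sqrt{1-t/\tau^+}\;Z' .$$
Here $Z=K^{-1/2}\sum_kZ_k$, where $Z_k$ is the standardized increment of $\langle v,M_k\rangle$ from $\tau$ to $t$. The variable $Z'$ is standard normal and independent of $\mathcal F_t$.

In part (b), apply (3) and Lemma 2 under $\mathbb P_\tau$, with $\gamma=\epsilon$ and $b=(1-\epsilon)b_*$. This gives
$$\mathbb P_\tau\big(E,\ Z\ge(1-\epsilon)^2b_*\big)\ge e^{-b_*^2/2}.\tag{5}$$
In part (a), $E$ is $\mathcal F_\tau$-measurable, so it has conditional probability one. Then (5) follows from the Gaussian tail bound and $b_*\to\infty$.

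On the event in (5), equation (2) gives
$$\sqrt{t/\tau-1}\;Z\ge(1+\epsilon)\sqrt\eta\,b_*\ge\varphi-a_*+\epsilon c .$$
We have $t/\tau^+\le\ell^{-4}$ and $c\ell\to\infty$. So $A$ occurs if, in addition, $Z'\ge a_*-\epsilon c/2$. For $\epsilon\le C_0^{-2}$, we have $\epsilon c\le a_*$, and therefore
$$\mathbb P_\tau(A)\ge\frac1{C\ell}\exp\Big(-\frac{b_*^2}2-\frac{a_*^2}2+\frac{\epsilon ca_*}4\Big)\ge\frac1{C\ell}\exp\Big(-\frac{\ell^2}2+\frac{\epsilon c\ell}{4C_0}\Big).$$
This exceeds $\ell e^{-\ell^2/2}$, because $c\ell/\log\ell\to\infty$. ∎

**Lemma 4 (Cycles for Theorem 2).** *Fix $K$, $c$, $\gamma\in(0,1)$ and $L\ge1$. The hypotheses of Lemma 1 hold with $\mu=m_K(c+4\gamma)+3\gamma$.*

*Proof.* Put $r_0=(c+3\gamma)/\sqrt K$. For an integer $q$, let $s_i=iL/q$, and let $T^{(q)}$ be the first $s_i$ with $\max_k\|Y_k(s_i)\|>r_0$. Continuity of paths gives $\limsup_qT^{(q)}\le T_K(c+4\gamma)$. Fix $q$ so large that
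$$\mathbb E(T^{(q)}\wedge L)\le m_K(c+4\gamma)+\gamma.\tag{6}$$
For a cycle starting at $\tau$, put $t_i=\lceil\tau e^{s_i}\rceil$ and $X_{k,i}=\sqrt{t_i}\{M_k(t_i)-M_k(\tau)\}$ for $i\le q$. Under $\mathbb P_\tau$, the array $(X_{k,i})$ has the law of $(Y_k(\log(t_i/\tau)))$.

Partition $\mathbb R^d$ into cubes of diameter $\gamma/\sqrt K$, and put $\zeta=\gamma/(KLq)$. Each $X_{k,i}$ is centered Gaussian with covariance at most $2e^LI_d$. Hence a fixed finite family of cubes carries all but $\zeta/2$ of its mass. Let $\beta>0$ be $\zeta/2$ divided by the size of this family. Define
$$F=\Big\{\text{for some }1\le i\le q:\ \sigma>t_i\ \text{ and }\ \mathbb B\big(M(t_i),(\ell-\gamma)/\sqrt{t_i}\big)\not\subset\mathcal C_{t_i}^\tau\Big\},$$
and call the cycle risky if $\mathbb P_\tau(F)\ge\beta^K$.

*Risky cycles.* On $F$, let $\nu$ be the first $t_i$ that witnesses it. By separation, $\mathcal C_\nu$ misses a half-space $\{x:\sqrt\nu\langle v,x-M(\nu)\rangle\ge\ell-\gamma\}$. Given $\mathcal F_\nu$, the point $M(\tau^+)$ lies in this half-space with probability at least $\mathbb P(Z\ge\ell-\gamma/2)$, where $Z$ is standard normal. The resulting event has $\mathbb P_\tau$-probability at least $\beta^K(C\ell)^{-1}e^{-\ell^2/2+\gamma\ell/4}$. This proves (R).

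*Safe cycles.* Fix $1\le j\le q$, and write $\{\sigma>t_j\}=\bigcap_kE_k$ as in (3). For $i\le j$, let $A_{k,i}$ be the union of the cubes $Q$ with $\mathbb P_\tau(E_k,\ X_{k,i}\in Q)\ge\beta$. By the choice of $\beta$, we have $\mathbb P_\tau(E_k,\ X_{k,i}\notin A_{k,i})\le\zeta$. Therefore
$$\mathbb P_\tau(E_k)\le\mathbb P_\tau(X_{k,i}\in A_{k,i}\ \forall i\le j)+q\zeta.\tag{7}$$
If some $A_{k,i}$ is empty, then $\mathbb P_\tau(\sigma>t_j)\le q\zeta$, and the bound (9) below holds. Assume that none is empty.

Fix $i\le j$, and choose one cube $Q_k\subset A_{k,i}$ for each client. By independence, the event $\bigcap_k\{E_k,\ X_{k,i}\in Q_k\}$ has probability at least $\beta^K>\mathbb P_\tau(F)$. It therefore contains an outcome outside $F$. That outcome supplies points $x_k\in Q_k$ with
$$K^{-1/2}\sum_kx_k+\mathbb B(0,\ell-\gamma)\subset\sqrt{t_i}\,\{\mathcal C_{t_i}^\tau-M(\tau)\}.$$
Moving each $x_k$ within its cube moves the center of this ball by at most $\gamma$. The cubes were arbitrary, so
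$$K^{-1/2}\sum_kA_{k,i}+\mathbb B(0,\ell-2\gamma)\subset\sqrt{t_i}\,\{\mathcal C_{t_i}^\tau-M(\tau)\}.$$
The right side has $\operatorname{rad}$ at most $\ell+c+\gamma$. Brunn–Minkowski gives
$$\frac1K\sum_k\operatorname{rad}(A_{k,i})\le r_0\qquad(i\le j).\tag{8}$$

Put $\Psi(u_1,\dots,u_j)=\mathbb P_\tau(\|X_{1,i}\|\le u_i\ \forall i\le j)$, and let $u^{(k)}=(\operatorname{rad}(A_{k,i}))_{i\le j}$. By rearrangement, the first term on the right of (7) is at most $\Psi(u^{(k)})$. The set $\{(x,u):\|x_i\|\le u_i\ \forall i\}$ is convex, so Prékopa's theorem shows that $\Psi$ is log-concave. It is also nondecreasing. With (8), this yields
$$\mathbb P_\tau(\sigma>t_j)\le\prod_k\Psi(u^{(k)})+Kq\zeta\le\Psi(r_0,\dots,r_0)^K+\gamma/L .$$
Since $\log(t_i/\tau)\to s_i$ uniformly over $\tau\ge n_0$, we conclude that
$$\mathbb P_\tau(\sigma>t_j)\le\mathbb P(T^{(q)}>s_j)+\gamma/L+o(1).\tag{9}$$
This also holds trivially for $j=0$. The length of the cycle is at most $\sum_{j<q}\log(t_{j+1}/t_j)\mathbf 1\{\sigma>t_j\}$. By (9), its conditional expectation is at most $\mathbb E(T^{(q)}\wedge L)+\gamma+o(1)$. Now (6) proves (S). ∎

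For the upper bounds, let $W_k$ be independent standard Brownian motions, and put $U_k(n)=W_k(n)/n$. Let $\Gamma_k$ be matrices with $\sum_k\Gamma_k\Gamma_k^\top=I_d$. The *ideal protocol* follows steps 3 and 4 of Section 2.3 with trigger statistic $\sqrt n\|U_k(n)-U_k(\tau)\|$. Its error at step $n$ is
$$e_n=\sqrt n\,\Big\|\sum_k\Gamma_kU_k(\tau)\Big\|,$$
where $\tau$ is the last round at or before $n$. For fixed $\epsilon\in(0,1)$, use the following tuning.

| Case | $r$ | $\eta_1$ | $\mu_\epsilon$ |
|---|---|---|---|
| Theorem 1(a) | $\infty$ | $(1-\epsilon)^4\eta$ | $(1-\epsilon)^5m$ |
| Theorem 1(b) | $(1-\epsilon)\sqrt{2\eta\log K}$ | $(1-\epsilon)^4\eta$ | $(1-\epsilon)^5m$ |
| Theorem 2 | $(1-\epsilon)c/\sqrt K$ | $e^{1/\epsilon}-1$ | $\mathbb E\{T_K((1-\epsilon)c)\wedge\epsilon^{-1}\}$ |

**Lemma 5 (The ideal protocol).** *Put $L_1=\log(1+\eta_1)$. Far enough along the sequence, uniformly in the $\Gamma_k$ and in $n_0\ge\ell^4$,*
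$$\mathbb P\Big(\max_{n_0\le n\le N}e_n>\varphi-\epsilon c/2\Big)\le\alpha/2 .$$
*Each logarithmic gap between rounds, truncated at $L_1$, has conditional mean at least $\mu_\epsilon$ given the earlier gaps. Consequently $\mathbb ER\le(H+L_1)/\mu_\epsilon$.*

*Proof.* For deterministic $\tau<n$, the vector $U_k(\tau)-U_k(n)$ is independent of $U_k(n)$ and has covariance $(1/\tau-1/n)I_d$. Hence
$$\sqrt n\sum_k\Gamma_kU_k(\tau)=Z+\Delta,\qquad Z=\sqrt n\sum_k\Gamma_kU_k(n),\qquad\Delta=\sqrt{n/\tau-1}\;Z',$$
with $Z$ and $Z'$ independent standard normal vectors. For $\tau=n$, take $Z'=0$.

There are at most $H\ell^9$ grid pairs $\tau\le n$ with $n/\tau\le1+\eta_1$. Put $u=\epsilon c/(4\varphi)$. By a union bound, $\|Z\|^2+\|Z'\|^2\le(1+u)^2\ell^2$ for all these pairs, except with probability
$$CH\ell^{9+2d}e^{-\ell^2/2-u\ell^2}=o(\alpha).$$
Work on this event. Let $n$ be a grid point and $\tau$ the last round at or before $n$. The block matrix $[\Gamma_1\cdots\Gamma_K]$ has orthonormal rows, so silence implies $\|\Delta\|\le\sqrt K\,r$.

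In the case of Theorem 2, this gives $e_n\le(1+u)\ell+(1-\epsilon)c$. In the case of Theorem 1, it gives $\|\Delta\|\le(1-\epsilon)\sqrt\eta\min(\|Z'\|,\bar b)$. The pair $(\|Z\|,\min(\|Z'\|,\bar b))/(1+u)$ is feasible in the definition of $g$, so convexity yields
$$e_n\le(1+u)\,g\big((1-\epsilon)\sqrt\eta\big)\le(1+u)(\varphi-\epsilon c).$$
In both cases $e_n\le\varphi-3\epsilon c/4$. Between grid points, $e_n$ grows by a factor of at most $e^{h/2}$, and $\varphi h=o(c)$. This proves the coverage bound.

The covariance of $U_k(n)$ and $U_k(n')$ is $I_d/\max(n,n')$, so $U_k$ has independent increments. Round times are stopping times for the filtration of these increments. Given the past at a round $\tau$, the trigger statistics at time $\tau e^s$ are therefore distributed, as processes, like $\|Y_k(s)\|$.

For Theorem 2, the gap is thus at least a copy of $T_K((1-\epsilon)c)\wedge L_1$. For Theorem 1(b), we have $e^{L_1}(1-e^{-L_1})=\eta_1$. By Brownian scaling, the probability that some client calls a round within logarithmic time $L_1$ is at most
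$$K\,\mathbb P\Big(\sup_{s\le1}\|V_1(s)\|>(1-\epsilon)^{-1}\sqrt{2\log K}\Big)\longrightarrow0.$$
In Theorem 1(a) no client calls. In both parts $L_1\ge(1-\epsilon)^4m$, which proves the claim about gaps.

The truncated gaps following the $R$ rounds sum to at most $H+L_1$. Taking expectations gives $\mu_\epsilon\mathbb ER\le H+L_1$. ∎

For M-estimation, put
$$\varepsilon_t^k=\nabla f_k(x^\star;\xi_t^k)-\nabla f_k(x^\star),\qquad\Gamma_k=-p_k\Sigma^{-1/2}G^{-1}S_k^{1/2}.$$
Then $\sum_k\Gamma_k\Gamma_k^\top=I_d$. Apply the strong approximation to the stacked vectors $(S_k^{-1/2}\varepsilon_t^k)_k$. It gives independent Brownian motions $W_k$ for which the increasing events
$$\Omega(n_0)=\Big\{\Big\|\sum_{t\le n}S_k^{-1/2}\varepsilon_t^k-W_k(n)\Big\|\le n^{0.4},\ \ \|W_k(n)\|\le\sqrt n\log n\quad\forall n\ge n_0,\ k\in[K]\Big\}$$
have probability tending to one.

**Lemma 6 (Coupling with the ideal protocol).** *Let Assumption 2 hold, with $K$ fixed and $n_0$ large. Suppose $N\le n_0^{5/4}$ and $\ell+\eta_1\le\log n_0$, and let the anchor $a$ depend only on the first $n_{\rm p}$ steps. On $\Omega(n_0)\cap\{\|a-x^\star\|\le n_{\rm p}^{-0.45}\}$, outside an event of probability $O(n_0^{-0.01})$:*

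*(i) the actual and ideal protocols have the same rounds in the window;*

*(ii) $\sqrt n\|\widehat\Sigma^{-1/2}(y_\tau-x^\star)\|\le e_n+n_0^{-0.04}$ throughout the window;*

*(iii) $\|y_{n_0}-x^\star\|\le n_0^{-0.45}$.*

*Proof.* The anchor has error at most $n_0^{-0.36}$, and it is independent of the later samples. Given the anchor, $\widehat G$ and $\widehat S_k$ have bias $O(n_0^{-0.36})$ before any replacement. Their standard deviations are $O(n_0^{-1/2})$. For $\widehat G$ this uses the Lipschitz Hessian and the quadratic-mean condition, which bounds the variance of each difference quotient. For $\widehat S_k$ it uses the quadratic-mean condition and the fourth moments. By Chebyshev's inequality,
$$\|\widehat G-G\|+\max_k\|\widehat S_k-S_k\|=O(n_0^{-0.36})\tag{10}$$
outside an event of probability $O(n_0^{-0.28})$.

Compare $\bar g_k(n)-\nabla f_k(a)$ with $n^{-1}\sum_{t\le n}\varepsilon_t^k$. Replacing the noise at $a$ by the noise at $x^\star$ costs $O(n_0^{-0.36}n^{-1/2})$ in $L^2$. Restoring the first $n_{\rm p}$ samples costs $O(\sqrt{n_{\rm p}}/n)=O(n_0^{-0.1}n^{-1/2})$. The grid has polylogarithmically many points. Chebyshev's inequality, a union bound and $\Omega(n_0)$ therefore give
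$$\sqrt n\,\big\|\bar g_k(n)-\nabla f_k(a)-S_k^{1/2}U_k(n)\big\|=O(n_0^{-0.05})\tag{11}$$
at all grid points, outside an event of probability $O(n_0^{-0.09})$.

We have $\nabla f(a)=G(a-x^\star)+O(n_0^{-0.72})$ and $\sqrt N\le n_0^{0.625}$. Substituting this, (10) and (11) into the definition of $y_n$ gives, at all grid points,
$$\sqrt n\,\Big\|\Sigma^{-1/2}(y_n-x^\star)-\sum_k\Gamma_kU_k(n)\Big\|=O(n_0^{-0.05}).\tag{12}$$
This proves (iii).

The term $\nabla f_k(a)$ cancels in the trigger statistic. By (10) and (11), the actual and ideal statistics differ by at most $n_0^{-0.04}$ for every grid pair $\tau<n$ with $n/\tau\le1+\eta_1$. For a fixed pair, the ideal statistic is $\sqrt{n/\tau-1}$ times a $\chi_d$ variable, and $n/\tau-1\ge\ell^{-4}$. It thus lies within $n_0^{-0.04}$ of $r$ with probability $O(\ell^2n_0^{-0.04})$. A union bound excludes all such near ties, and induction over the grid proves (i).

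Finally, $n/\tau\le e^h(1+\eta_1)$ at every step. So (ii) follows from (i), (10) and (12). ∎

### A.4 Proofs of main theorems

**Proof of Theorems 1 and 2.** In the Gaussian model, run the ideal protocol with $U_k(n)$ equal to client $k$'s sample mean minus $x_k^\star$, and with $\Gamma_k=K^{-1/2}I_d$. The triggers involve only differences of sample means, so they are computable. Report the ball of radius $\varphi/\sqrt{Kn}$ about the last reported pooled mean. By Lemma 5, this protocol is valid for all client means, and $\mathbb ER\le(1+o(1))H/\mu_\epsilon$. Letting $\epsilon\downarrow0$ proves the upper bounds. For Theorem 2, this step uses monotone convergence and the left-continuity of $T_K$.

For the lower bounds, the worst-case cost is at least the cost averaged over the prior. Lemmas 1 and 3 give
$$\mathbb ER\ge\frac Hm\Big(\frac{1-2\alpha-o(1)}{\lambda+2\epsilon}-\epsilon\Big).$$
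Letting $\epsilon\downarrow0$ proves Theorem 1. Lemmas 1 and 4 give
$$\mathbb ER\ge H\Big(\frac{1-2\alpha-o(1)}{m_K(c+4\gamma)+3\gamma}-\frac1L\Big).$$
Letting $\gamma\downarrow0$ and $L\to\infty$ proves Theorem 2. The assumption $\alpha\to0$ was used only to remove the term $2\alpha$, which justifies Remark 1. ∎

**Proof of Corollary 1.** We have $b_K^2/\ell^2\to\kappa>0$, so $K\to\infty$, and Theorem 1(b) gives the limit. For $0<\kappa<\kappa_\delta$,
$$\frac{(1+\delta-\sqrt{1-\kappa})^2}\kappa-\{(1+\delta)^2-1\}=\frac{\{1-(1+\delta)\sqrt{1-\kappa}\}^2}\kappa>0 .$$
Comparison with Theorem 1(a) gives the last assertion. ∎

**Proof of Theorem 3.** For (a), choose $\epsilon$ small in terms of $\epsilon'$, and combine Assumption 3 with Lemmas 5 and 6. The slack $\epsilon c/2$ absorbs the error in Lemma 6(ii). The number of rounds never exceeds $1+H\ell^4$, so the exceptional events contribute $o(1)$ to its expectation as $n_0\to\infty$.

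For (b), give window $j$ the level $\alpha_j=(\log\log N_j)^{-2}$ and the length $H_j=\log(N_{j+1}/N_j)$. Then $\sum_j\alpha_j\to0$ as $n_0\to\infty$. Uniformly over $j$ and over $n$ in window $j$,
$$\sqrt{2\log(H_j/\alpha_j)}=\ell_n+o(1).$$
Use the tuning for Theorem 2, or for Theorem 1(a) in the scheduled case. Then $\eta_1$, $L_1$ and $\mu_\epsilon$ are constants.

Since $\lceil N_{j+1}^{4/5}\rceil=N_j$, Lemma 6(iii) supplies an accurate anchor for the next window. By induction, Lemmas 5 and 6 apply to all windows at once, outside an event of probability
$$o(1)+\sum_j\{\alpha_j+O(N_j^{-0.01})\}=o(1).$$
The slack in Lemma 5 also absorbs the replacement of each window's boundary by $\ell_n$. This proves coverage.

It remains to count the ideal rounds. If more than $i$ rounds occur within logarithmic time $t$ of the start of window $j$, then the first $i$ truncated gaps sum to at most $t$. Take $i=\lceil(t+\epsilon H_j)/\mu_\epsilon\rceil$ for an integer $t\le H_j+1$. By Azuma's inequality, this event has probability at most $e^{-C^{-1}H_j}$, with $C$ independent of $j$ and $t$. These bounds are summable over $t$ and $j$.

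There are $O(\log\log n)$ windows up to step $n$, and their lengths sum to at most $\frac54\log n$. Borel–Cantelli gives $\limsup_nR(n)/\log n\le(1+2\epsilon)/\mu_\epsilon$. Taking $\epsilon$ small completes the proof. ∎

**Proof of Corollary 2.** Fix $\alpha'\in(\alpha,1/2)$, and consider the window $[\lceil\log N\rceil,N]$. By monotone convergence, the prior-averaged coverage on this window is at least $1-\alpha'$ for large $N$. Here $H\sim\log N$ and $\sqrt{2\log(H/\alpha')}=\ell_N+o(1)$. For any $\epsilon>0$, the regions therefore have excess at most $c+\epsilon$, or inflation at most $1+\delta+\epsilon$ in the scheduled case. Apply the lower bounds in the form given in Remark 1. Then let $\epsilon\downarrow0$ and $\alpha'\downarrow\alpha$. ∎
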